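\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\End}{\hfill$\square$}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\N}{\mathbb N}
\newcommand{\X}{\mathfrak X}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{A compression lemma for constrained linear descriptor systems and the undecidability of fixed-horizon feasibility in continuous-time MPC}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies linear-quadratic control of continuous-time linear descriptor systems with unit box constraints on inputs and outputs and a terminal equality constraint. We prove a compression lemma, which shows that such constraints can force a system to carry out an infinite computation within one unit of time. It yields fixed R-controllable and R-observable systems with rational matrices for which (i) feasibility on a fixed horizon is undecidable, (ii) the existence of a feasible horizon is $\Sigma_2$-complete, and thus strictly harder than the halting problem, and (iii) a rational initial value can be steered to the origin, but not by any computable input, and its optimal value is a non-computable number. None of this occurs in discrete time. The systems have many inputs and may be chosen explicit or purely algebraic of index two. The hard initial values never lie in the interior of the feasible set. There, for our class of systems, the optimal solution is computable.
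\end{abstract}

\section{Introduction}

Model predictive control (MPC) rests on the repeated solution of a constrained optimal control problem (OCP)~\cite{Mayne}. For linear dynamics, quadratic costs, and box constraints this OCP is convex, and it is usually regarded as the tractable part of the design. Willems' fundamental lemma~\cite{Willems} allows one to pose it in terms of data. Schmitz, Faulwasser, and Worthmann~\cite{SFW} did so for discrete-time descriptor systems. Their stability result assumes initial feasibility, and they point out that, under input and output constraints, a long horizon no longer secures this assumption. Two questions arise. Which initial values are feasible, and how long must the horizon be? In discrete time each horizon can be checked by a linear program. Most descriptor models, however, originate in continuous time, for which both MPC schemes~\cite{IWW} and data-driven optimal control~\cite{SFRW} have been developed.

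Many control problems for piecewise linear systems are undecidable~\cite{BT}. For discrete-time linear systems, reachability is undecidable if the input set is a finite union of affine subspaces, and it is at least as hard as the positivity problem if the input set is a polytope~\cite{Fijalkow}. Recently, L\"ofberg~\cite{Lofberg} proved that global asymptotic stability of discrete-time linear MPC is undecidable. All these results concern unbounded time. In continuous time, Dantam and Pouly~\cite{DP} showed that time-bounded reachability under a box constraint on the input alone is decidable, provided that Schanuel's conjecture holds. We are not aware of an undecidability result for a convex time-invariant linear OCP on a bounded interval.

In the present paper, we show that a box constraint on the output changes the picture. We characterize the sections of fixed-horizon feasible sets, and we determine the exact degree of unsolvability of both questions above. Feasibility on a given horizon is $\Pi_1$-complete. The existence of a feasible horizon is $\Sigma_2$-complete, so it remains undecidable with an oracle for the halting problem. Moreover, we construct a feasible, strictly convex OCP with rational data that has no computable admissible trajectory and whose optimal value encodes the halting problem.

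The main new ingredient is an explicit convex system whose only trajectory is a clock with infinitely many ticks in finite time. It is an instance of Fuller's chattering phenomenon~\cite{Fuller,ZB}, which is also known for state constraints~\cite{Robbins}. Several other ideas are borrowed. Computing with accumulating switching times goes back to Asarin and Maler~\cite{AM}, who use discontinuous vector fields. Placing one diagonalization in each of infinitely many shrinking intervals follows Pour-El and Richards~\cite{PR}, who build it into a computable nonlinear vector field. We also use piecewise linear simulation of machines, cf.~\cite{SS}, linear programming duality, and big-M inequalities~\cite{BM}. The difficulty here is that all switching has to be enforced by finitely many time-invariant linear inequalities, whose solutions can be averaged.

Section~\ref{sec:basics} introduces the OCP and derives upper bounds on its difficulty. Section~\ref{sec:lemma} proves the compression lemma. Section~\ref{sec:control} applies it to optimal and predictive control and gives an example, and Section~\ref{sec:conclusions} concludes.\\

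\noindent\textbf{Notation}: $\N$ and $\N_0$ are the positive and the non-negative integers. We write $\|\cdot\|$ for the maximum norm and the induced matrix norm, $\|x\|_S^2\doteq x^\top Sx$, $\one$ for a vector of ones, $\mathbf e_j$ for a unit vector, and $(a,b)$ for stacked vectors. Inequalities and the positive part $(\cdot)_+$ are taken entrywise. Statements on derivatives and inputs hold almost everywhere. A \emph{polytope} is a bounded set given by finitely many non-strict affine inequalities with rational coefficients.

\section{Basics of constrained linear descriptor systems}\label{sec:basics}

\noindent We consider regular descriptor systems
\begin{equation}\label{sys}
\tfrac{\mathrm d}{\mathrm dt}(Ex)=Ax+Bu,\qquad y=Cx,
\end{equation}
where $x,u$ are bounded and measurable and $Ex$ is Lipschitz. As in~\cite{SFW}, $q$ is the dimension of the dynamic part of the quasi-Weierstra\ss{} form and $s$ is the nilpotency index. R-controllability and R-observability mean that $[\lambda E-A\;\;B]$ and $[(\lambda E-A)^\top\;\;C^\top]$, respectively, have full row rank for all $\lambda\in\mathbb C$, see~\cite{Dai}. For rational positive-definite $Q,R$ the OCP reads
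\begin{equation}\label{ocp0}
\begin{aligned}
&\text{minimize }\textstyle\int_0^T\|y\|_Q^2+\|u\|_R^2\,\mathrm dt\quad\text{subject to \eqref{sys},}\\
&(Ex)(0)=x^0,\quad (Ex)(T)=0,\quad \|u\|\le1,\quad\|y\|\le1.
\end{aligned}
\end{equation}
A small class of systems suffices for our purposes.

\begin{definition}[Elementary plants]
An \emph{elementary plant} is a system $\dot x=Ax+u$, $y=Cx$ with $A\in\Q^{n\times n}$ and a rational matrix $C$ of rank $n$.\End
\end{definition}

An elementary plant is R-controllable and R-observable, with $q=n$ and $s=1$. Its OCP is of the form
\begin{equation}\label{ocp}
\begin{aligned}
&\text{minimize }\textstyle\int_0^T\|(x,u)\|_S^2\,\mathrm dt\quad\text{subject to }\dot x=Ax+u,\\
&x(0)=x^0,\quad x(T)=0,\quad\|u\|\le1,\quad\|Cx\|\le1,
\end{aligned}
\end{equation}
and we allow any rational positive-definite $S$. Trajectories that satisfy the constraints are called \emph{admissible}. The initial values of admissible trajectories form the \emph{feasible set} $\X_T$, and $V_T(x^0)\in[0,\infty]$ is the optimal value. The sets $\X_T$ increase with $T$, and $\X_\infty$ denotes their union.

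\begin{remark}[Purely algebraic realization]\label{rem:alg}
Choose $c_0\in\N$ such that $\|Cx\|\le1$ implies $\|x\|\le c_0$, and consider
\[
0=x_1-c_0\tilde u,\qquad\dot x_1=x_2,\qquad\tilde y=(Cx_1,\,x_2-Ax_1).
\]
This system has $q=0$ and $s=2$. Its pencil is unimodular, so it is R-controllable and R-observable. With $x=x_1$ and $u=x_2-Ax_1$, its OCP~\eqref{ocp0} is again of the form~\eqref{ocp}. Hence all results below also hold for descriptor systems without a dynamic part.\End
\end{remark}

We recall some notions of computability~\cite{Soare}. A real number is \emph{computable} if an algorithm approximates it to any requested accuracy. A trajectory $x$ is computable if one algorithm does so for $x(t)$, given any rational $t$. This holds whenever the input can be approximated algorithmically in $L^1$ by rational step functions. A set of integers or rational vectors is $\Pi_1$ if it has the form $\{i\mid\forall k:\mathcal R(i,k)\}$, and $\Sigma_2$ if it has the form $\{i\mid\exists j\,\forall k:\mathcal R(i,j,k)\}$, with $\mathcal R$ decidable. Completeness refers to many-one reductions. We denote the $i$th partial computable function by $\varphi_i$ and its domain by $W_i$. The set $\{i\mid W_i\text{ is finite}\}$ is $\Sigma_2$-complete~\cite[Ch.~IV]{Soare}.

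\begin{definition}[Effective convex sets]
A bounded set $K\subset\R^d$ is an \emph{effective convex set} if there is a computable sequence $(a_j)$ in $\mathbb Z^{1+d}$ with $K=\{\theta\mid a_j^\top(1,\theta)\ge0\text{ for all }j\}$.\End
\end{definition}

The next lemma collects what discretization can achieve.

\begin{lemma}[Upper bounds]\label{lem:upper}
Consider an elementary plant and a rational $T>0$.
\begin{itemize}
\item[(a)] $\X_T$ is an effective convex set. Thus $\X_T\cap\Q^n$ is $\Pi_1$. Moreover, $\X_\infty\cap\Q^n$ is $\Sigma_2$.
\item[(b)] If OCP~\eqref{ocp} is feasible, it has a unique solution. For rational $x^0$, an algorithm enumerates the rationals below the optimal value. Both statements remain true if one component of $x(t_0)$ is prescribed, uniformly in the rational time $t_0\in[0,T]$ and the prescribed rational value.
\item[(c)] If $x^0$ is a rational interior point of $\X_T$, then $V_T(x^0)$ and the optimal trajectory are computable.\End
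\end{itemize}
\end{lemma}
\begin{proof}
For $N\in\N$ put $\delta=T/N$, and for $x_0,\dots,x_N\in\R^n$ put $u_j=(x_{j+1}-x_j)/\delta-Ax_j$. Admissible trajectories have Lipschitz constant $1+c_0\|A\|$. Hence there is a computable $c_1\in\N$ such that, for $x_j=x(j\delta)$, the pair $(x_j,u_j)$ is within $c_1\delta$ of the mean of $(x,u)$ over $[j\delta,(j+1)\delta]$. Let $V^N$ be the minimum of $\delta\sum_{j<N}\|(x_j,u_j)\|_S^2$ subject to
\begin{equation}\label{grid}
x_0=x^0,\quad x_N=0,\quad\|Cx_j\|\le1,\quad\|u_j\|\le1+c_1\delta.
\end{equation}
This is a convex quadratic program. Jensen's inequality gives $V^N\le V_T(x^0)+c_2\delta$ with a computable $c_2\in\N$.

Conversely, let~\eqref{grid} be feasible for all $N$. The piecewise linear interpolants of the minimizers are uniformly Lipschitz. Along a subsequence they converge uniformly, the step functions given by the $u_j$ converge weakly in $L^2$, and $V^N$ tends to its limit inferior. The limit trajectory is admissible, and its cost is at most $\liminf V^N$ by weak lower semicontinuity. Hence it is optimal, and it is unique by strict convexity.

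Consequently, $V_T(x^0)=\sup_N(V^N-c_2\delta)$, and $x^0\in\X_T$ if and only if~\eqref{grid} is feasible for all $N$. Fourier--Motzkin elimination and $\X_\infty=\bigcup_{T\in\N}\X_T$ yield (a). We also obtain (b); for a prescribed value at $t_0$ we use only grids that contain $t_0$.

In case (c), $x^0\in\lambda\X_T$ for some $\lambda\in(0,1)$, so some admissible trajectory from $x^0$ has $\|u\|\le\lambda$. Its convex combinations with the optimal one have $\operatorname{ess\,sup}\|u\|<1$ and costs arbitrarily close to $V_T(x^0)$. Their interpolants are admissible for large $N$ and cost at most $O(\delta)$ more. Minimizing over the admissible piecewise linear trajectories on a grid is a rational quadratic program. Thus $V_T(x^0)$ can be approximated from above as well. Finally, the cost of an admissible $(x,u)$ exceeds $V_T(x^0)$ by at least $\int_0^T\|(x-x^\star,u-u^\star)\|_S^2\,\mathrm dt$, where $(x^\star,u^\star)$ is optimal. This gives a computable error bound for the trajectory.
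\end{proof}

\section{The compression lemma for descriptor systems}\label{sec:lemma}

\noindent A Lipschitz function $\xi$ with values in $\R^m$ \emph{solves} a polytope $\Pi\subset\R^{2m}$ on an interval if $(\xi,\dot\xi)\in\Pi$ there. The polytope may include equations and need not contain the origin. Nevertheless, unit boxes can impose it for a limited time.

\begin{lemma}[Constraints on a time window]\label{lem:window}
Let $\Pi\subset[-c,c]^{2m}$ be a polytope, $c\in\N$. There are an elementary plant and an injective rational affine map $\Lambda$ such that the following are equivalent for all $T\ge3$, $\xi^0\in\R^m$, and Lipschitz $\xi:[0,T]\to\R^m$.
\begin{itemize}
\item[(a)] $\xi/c$ forms the first $m$ components of an admissible trajectory from $\Lambda(\xi^0)$.
\item[(b)] $\xi(0)=\xi^0$, $\xi(T)=0$, $\|(\xi,\dot\xi)\|\le c$, and $\xi$ solves $\Pi$ on $[0,1]$.\End
\end{itemize}
\end{lemma}
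\begin{proof}
Write $\Pi=\{(\xi,\xi')\mid\Phi(\xi,\xi',1)\ge0\}$, where $\Phi(\xi,\xi',\iota)=F\xi+G\xi'+\iota f$ is scaled such that $\|\Phi\|\le1/2$ on $[-c,c]^{2m}\times[-1,1]$. The plant has the state $x=(\xi/c,\zeta,\alpha_1,\alpha_2,\iota)$ and the dynamics
\begin{gather*}
\dot\xi/c=u_1,\qquad\dot\zeta=\iota(\one-f)-F\xi+u_2,\\
\dot\alpha_1=\alpha_2+u_3,\qquad\dot\alpha_2=-\iota+u_4,\qquad\dot\iota=u_5.
\end{gather*}
With $\epsilon\doteq G\xi-\zeta$, the output is $(\xi/c,\alpha_1,\alpha_2/3,\iota\one+\epsilon,\iota\one-\epsilon)$. It determines $x$. The bounds on its last two blocks say that $|\iota|+\|\epsilon\|\le1$. We set $\Lambda(\xi^0)=(\xi^0/c,G\xi^0,0,3,1)$ and note that
\begin{equation}\label{eps}
u_2=\Phi(\xi,\dot\xi,\iota)-\iota\one-\dot\epsilon.
\end{equation}

Assume (a). From $\dot\alpha_2\ge-2$ we get $\alpha_2\ge3-2t$, and so
\[
1\ge\alpha_1(1)\ge\textstyle\int_0^1(\alpha_2-1)\,\mathrm dt\ge1.
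\]
Hence $\alpha_2=3-2t$ on $[0,1]$, which forces $\iota=1$ and $\epsilon=0$ there. Now~\eqref{eps} and $u_2\ge-\one$ show that $\xi$ solves $\Pi$ on $[0,1]$. The other conditions in (b) are immediate.

Assume (b). On $[0,1]$ take $(\alpha_1,\alpha_2,\iota)=(2t-t^2,3-2t,1)$ and $\epsilon=0$. On $[1,2]$ take $\alpha_1=1$, $\alpha_2=\iota=2-t$, and $u_2=-\iota\one$. Then $\|\dot\epsilon\|\le1/2$, so $\|\epsilon\|\le(t-1)/2\le1-\iota$. On $[2,3]$ take $\alpha_2=\iota=0$ and move $\alpha_1$ and $\epsilon$ linearly to zero. Afterwards keep these four variables at zero. By~\eqref{eps}, $\|u_2\|\le1$ throughout, and the other constraints hold by inspection.
\end{proof}

We will repeatedly select among polytopes $\Pi_j=\{\Phi_j\ge0\}$ that lie in a common cube. Scale the affine maps $\Phi_j$ such that $\Phi_j\ge-\one$ on the cube. Then, on the cube, the affine inequalities
\begin{equation}\label{gate}
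\Phi_j\ge(b_j-1)\one\quad\text{for all }j
\end{equation}
describe $\Pi_k$ whenever $b=\mathbf e_k$. It remains to force a signal $b$ to jump between unit vectors.

To this end, let $I_k\doteq[1-2^{-k},1-2^{-k-1}]$ for $k\in\N_0$. Index the entries of $\R^5$ by $0,\dots,4$ modulo $5$, and define a skew-symmetric circulant matrix $M$ by
\[
(Mz)_j\doteq8(z_{j+1}-z_{j-1})+35(z_{j+2}-z_{j-2}).
\]
The \emph{clock} has the state $\kappa=(\tau,v,z,r)\in\R^{1+5+5+1}$. With $b\doteq-\dot v$, its polytope is
\begin{equation}\label{clock}
\begin{gathered}
\dot\tau=-1,\qquad\dot z=-v,\qquad b\ge0,\qquad\one^\top b=1,\\
Mz\le-\dot r\one,\qquad\|(v,z,r)\|\le3\tau,\qquad\|(\kappa,\dot\kappa)\|\le3.
\end{gathered}
\end{equation}
We use the initial values $\kappa^h\doteq(h,hv^0,h^2z^0,\tfrac{30}{31}h^3)$, where
\[
v^0=\tfrac1{31}(16,8,4,2,1),\qquad z^0=\tfrac1{682}(96,112,72,40,21).
\]

\begin{lemma}[Chattering clock]\label{lem:clock}
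For $h\in(0,1]$, the polytope~\eqref{clock} has exactly one solution on $[0,h]$ with $\kappa(0)=\kappa^h$. It satisfies $\kappa(h)=0$ and $b=\mathbf e_{k\bmod5}$ on $hI_k$ for all $k\in\N_0$.\End
\end{lemma}
\begin{proof}
The proof has three steps. In the first two, $h=1$ and $\tau=1-t$.

Step 1. Let $b^*=\mathbf e_{k\bmod5}$ on $I_k$, $v^*(t)=\int_t^1b^*$, and $z^*(t)=\int_t^1v^*$. Summing geometric series gives $v^*(0)=v^0$ and, on $I_0$, $z_j^*=2^{4-j}\tau/31-4^{4-j}/682$ for $j=1,\dots,4$. Since $\one^\top z^*=\tau^2/2$, we have on $I_0$
\begin{align*}
682z^*=(&341\tau^2-330\tau+85,\ 176\tau-64,\\
&88\tau-16,\ 44\tau-4,\ 22\tau-1).
\end{align*}
In particular, $z^*(0)=z^0$. For $p\doteq62Mz^*$ we obtain $p_0=252\tau-84$ and
\begin{align*}
p_0-p_1&=(2\tau-1)(124\tau+1),\\
p_0-p_2&=1085\tau^2-772\tau+146,\\
p_0-p_3&=-1085\tau^2+1910\tau-569,\\
p_0-p_4&=4(1-\tau)(62\tau+1).
\end{align*}
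All four differences are positive for $1/2<\tau<1$. Indeed, the second has a negative discriminant, and the third is concave and positive at both endpoints.

Halving $\tau$ shifts the entries of $z^*$ cyclically by one place and divides them by $4$, and $M$ commutes with the shift. Hence, in the interior of $I_k$, entry $k\bmod5$ is the only maximal entry of $Mz^*$. Moreover,
\begin{equation}\label{budget}
\int_0^1b^{*\top}Mz^*\,\mathrm dt=\sum_{k=0}^\infty8^{-k}\int_{1/2}^1\frac{252\tau-84}{62}\,\mathrm d\tau=\frac{30}{31}.
\end{equation}
Put $r^*(t)=\int_t^1b^{*\top}Mz^*$. As $|\dot r^*|\le168/62$, the function $(\tau,v^*,z^*,r^*)$ is $3$-Lipschitz. It vanishes at $t=1$ and therefore solves~\eqref{clock}.

Step 2. Let $\kappa$ start at $\kappa^1$ and satisfy~\eqref{clock}, except possibly for the last bound. Since $\tau(1)=0$, we have $\kappa(1)=0$. Thus $z-z^*$ and its derivative vanish at $0$ and $1$. We use~\eqref{budget}, integrate by parts twice with $\ddot z=b$ and $\ddot z^*=b^*$, and use $M^\top=-M$. This gives
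\begin{align*}
0&=\int_0^1-\dot r-b^{*\top}Mz^*\,\mathrm dt\ \ge\int_0^1b^{*\top}M(z-z^*)\,\mathrm dt\\
&=\int_0^1z^{*\top}M(b-b^*)\,\mathrm dt=\int_0^1(b^*-b)^\top Mz^*\,\mathrm dt.
\end{align*}
By Step 1, the last integrand is non-negative and vanishes only where $b=b^*$. Hence $b=b^*$, $v=v^*$, and $z=z^*$. Then $\dot r\le\dot r^*$, and the boundary values give $r=r^*$.

Step 3. The map $\kappa\mapsto(h\tau,hv,h^2z,h^3r)(\cdot/h)$ takes this solution to a solution on $[0,h]$ from $\kappa^h$, since the image is again $3$-Lipschitz and vanishes at $t=h$. Every solution from $\kappa^h$ vanishes at $t=h$, so the computation of Step 2 on $[0,h]$ gives uniqueness.
\end{proof}

Given polytopes $\Pi_0,\dots,\Pi_4$ for a variable $\xi$, we combine~\eqref{gate} and~\eqref{clock} into one polytope for $(\xi,\kappa)$ and call it their \emph{schedule}. By Lemma~\ref{lem:clock}, its solutions on $[0,h]$ with $\kappa(0)=\kappa^h$ correspond exactly to the Lipschitz functions $\xi$ that solve $\Pi_{k\bmod5}$ on $hI_k$ for all $k$. A schedule thus offers infinitely many steps. The next lemma supplies the computation to be run in them.

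\begin{lemma}[A test with infinitely many steps]\label{lem:steps}
Let $K\subset[-1,1]^d$ be an effective convex set. There is a polytope $P\subset[-1,1]^{2m}$ such that $\theta\in\R^d$ lies in $K$ if and only if some $\eta:\N_0\to\R^m$ satisfies $\eta(0)=(\theta,0)$ and $(\eta(k),\eta(k+1))\in P$ for all $k$.\End
\end{lemma}
\begin{proof}
Step 1. Consider registers $\theta\in\R^d$, $f\in\R^{1+d}$, and $g\in\R$ with entries in $[-1,1]$, and the following finitely many operations:
\begin{itemize}
\item \emph{load} sets $f\gets(1,\theta)$ and $g\gets0$,
\item \emph{halve} sets $f\gets f/2$,
\item \emph{add}$_i^\pm$ sets $g\gets g\pm f_i$,
\item \emph{check} changes nothing but requires $g\ge0$,
\item \emph{idle} changes nothing.
\end{itemize}
Each operation is a polytope of pairs of old and new register contents. For a vector $a_j$ defining $K$, we load, halve $\|a_j\|_1$ times, add each $f_i$ exactly $|a_{j,i}|$ times with the sign of $a_{j,i}$, and check. The registers stay in $[-1,1]$, and the check succeeds if and only if $a_j^\top(1,\theta)\ge0$. Doing this for $j=0,1,\dots$ gives a computable sequence of operations that can be executed from $(\theta,0,0)$ if and only if $\theta\in K$.

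Counter machines compute all computable functions~\cite{Minsky}. Hence there is such a machine, with each instruction labeled by an operation, whose run from zero counters is infinite and shows this sequence, with idle steps inserted. An instruction $\ell$ addresses one counter $j(\ell)$ out of $N_1,\dots,N_J$. An increment instruction increases it and jumps to $\ell'$. A test instruction jumps to $\ell'$ if it is zero, and otherwise decreases it and jumps to $\ell''$.

Step 2. Encode a configuration by a vector $\psi$ with one block $\psi_\ell=(\psi_{\ell,0},\dots,\psi_{\ell,J})$ per instruction. The block of the current instruction is $(1,2^{-N_1},\dots,2^{-N_J})$, and the others vanish. The vector
\[
\psi'_\ell\doteq\bigl(\psi_\ell-2(\psi_{\ell,0}-\psi_{\ell,j(\ell)})\one\bigr)_+
\]
equals $\psi_\ell$ if $N_{j(\ell)}=0$ and vanishes otherwise. The next code is a linear function of $(\psi,\psi')$. Namely, an increment instruction contributes $\psi_\ell$, with entry $j(\ell)$ halved, to block $\ell'$. A test instruction contributes $\psi'_\ell$ to block $\ell'$, and $\psi_\ell-\psi'_\ell$, with entry $j(\ell)$ doubled, to block $\ell''$.

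We prepend a step with $\psi=\psi'=0$ and add a scalar $\chi_0$ that is $0$ at this step and $1$ afterwards. Adding $(1-\chi_0)$ times the initial code to the linear function starts the run. Thus $\chi^*=(\chi_0,\psi,\psi')$ has $m'$ entries, say, all in $[0,1]$, and satisfies
\begin{equation}\label{relu}
\chi^*(0)=0,\qquad\chi^*(k+1)=(H\chi^*(k)+\beta)_+
\end{equation}
with rational $H$ and $\beta$. The unit vector that indicates the current operation, which is idle for $k=0$, is an affine function $b(\chi^*(k))$.

Step 3. We replace~\eqref{relu} by linear inequalities. Fix a rational $\gamma\in(0,1)$ with $\gamma\|H^\top\|\le1/4$. Consider sequences $\chi(k)\in[0,1]^{m'}$, $\mu(k)\in[0,2]^{m'}$, and $\varrho(k)\in[0,2m']$ that start at zero and satisfy
\begin{subequations}\label{pd}
\begin{align}
\sigma(k)&\doteq\chi(k+1)-H\chi(k)-\beta\ge0,\\
\nu(k)&\doteq\one+\gamma H^\top\mu(k+1)-\mu(k)\ge0,\\
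\gamma\varrho(k+1)&=\varrho(k)+\gamma\beta^\top\mu(k+1)-\one^\top\chi(k).\label{pdc}
\end{align}
\end{subequations}
In terms of $\Gamma\doteq\mu^\top\chi-\varrho$, equation~\eqref{pdc} is equivalent to
\begin{equation}\label{gap}
\gamma\Gamma(k+1)-\Gamma(k)=\gamma\mu(k+1)^\top\sigma(k)+\nu(k)^\top\chi(k).
\end{equation}
The right-hand side is non-negative, and $\Gamma(0)=0$. If it were ever positive, $\Gamma$ would grow exponentially, although it is bounded. So both products vanish for all $k$. Since $\mu(k+1)+\nu(k+1)\ge\frac12\one$, each index $i$ has $\sigma_i(k)=0$ or $\chi_i(k+1)=0$. Both quantities are non-negative, so $\chi$ obeys~\eqref{relu}. Hence $\chi=\chi^*$.

Such sequences exist. Let $\Delta(k)$ be diagonal, with entry $1$ where $\chi^*(k)$ is positive and $0$ elsewhere. The non-causal equation
\[
\mu(k)=\Delta(k)\bigl(\one+\gamma H^\top\mu(k+1)\bigr),\qquad k\in\N_0,
\]
has a solution in $[0,2]^{m'}$ by the contraction principle, and $\mu(0)=0$. With $\chi=\chi^*$ we get $\sigma,\nu\ge0$, and both products in~\eqref{gap} vanish. Thus $\varrho=\mu^\top\chi^*$ satisfies~\eqref{pdc}.

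Finally, let $\eta=(\theta,f,g,\chi,\mu/2,\varrho/(2m'))$. The polytope $P$ consists of the stated ranges, of~\eqref{pd}, and of the operations of Step 1, selected by~\eqref{gate} with $b=b(\chi(k))$.
\end{proof}

\begin{lemma}[Compression lemma]\label{lem:main}
Let $K\subset[-1,1]^d$ be an effective convex set. There are a polytope $\Pi$ and a vector $\pi$ of rational polynomials of degree at most three, with $\pi(0)=0$, such that the following holds for all $h\in(0,1]$ and $\theta\in\R^d$. The polytope $\Pi$ has a solution on $[0,h]$ with $\xi(0)=(h\theta,\pi(h))$ if and only if $\theta\in K$. In this case there is such a solution with $\xi(h)=0$.\End
\end{lemma}
\begin{proof}
Take $P$ from Lemma~\ref{lem:steps} and consider the rational polyhedral cone
\[
\mathcal C\doteq\{\lambda(\eta,1,\eta'/32,1/32)\mid\lambda\ge0,\ (\eta,\eta')\in P\}.
\]
For $X,Y\in\R^{m+1}$ with $\|(X,Y,\dot X,\dot Y)\|\le16$ define
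\begin{align*}
\Pi_0&:\ \dot X=0,&\Pi_1&:\ \dot X=\dot Y=0,\ (X,Y)\in\mathcal C,\\
\Pi_2&:\ \dot Y=0,&\Pi_3=\Pi_4&:\ \dot Y=0,\ X=Y.
\end{align*}
Let $\Pi$ be their schedule, with $\xi=(X,Y,\kappa)$. The initial value $X(0)=h(\theta,0,1)$, $Y(0)=0$, $\kappa(0)=\kappa^h$ is of the required form.

Call the intervals $hI_{5j},\dots,hI_{5j+4}$ round $j$. Suppose that a solution enters round $j$ with $X=32^{-j}h(\eta(j),1)$. Then $\Pi_0$ and $\Pi_1$ force $Y=32^{-j-1}h(\eta(j+1),1)$ with $(\eta(j),\eta(j+1))\in P$, and $\Pi_2,\Pi_3,\Pi_4$ copy this value to $X$. By induction and Lemma~\ref{lem:steps}, $\theta\in K$.

Conversely, let $\theta\in K$ and take a sequence $\eta$ from Lemma~\ref{lem:steps}. Move $Y$ on $hI_{5j}$, and $X$ on $hI_{5j+2}$, linearly to $32^{-j-1}h(\eta(j+1),1)$. The distances are at most $2\cdot32^{-j}h$ and the durations are at least $32^{-j}h/8$, so the speeds are at most $16$. Both $X$ and $Y$ tend to zero as $t\to h$.
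\end{proof}

\section{Constrained control for descriptor systems}\label{sec:control}

\noindent We now draw the consequences of Lemma~\ref{lem:main}. By Remark~\ref{rem:alg}, each result holds for explicit systems and for purely algebraic systems of index two.

\subsection{Descriptor systems: constrained optimal control}

\noindent In discrete time, the feasible set for a fixed horizon is a polyhedron. In continuous time, the restriction found in Lemma~\ref{lem:upper}(a) is the only one on its rational sections.

\begin{theorem}[Sections of feasible sets]\label{thm:sets}
A set $K\subset\R^d$ is an effective convex set if and only if there are an elementary plant and an injective rational affine map $\Lambda'$ such that $K=\{\theta\mid\Lambda'(\theta)\in\X_T\}$ for all $T\ge3$.\End
\end{theorem}
\begin{proof}
Such sections are effective by Lemma~\ref{lem:upper}(a). Conversely, rescale $K$ into $[-1,1]^d$, take $\Pi$ and $\pi$ from Lemma~\ref{lem:main}, and apply Lemma~\ref{lem:window}. Put $\Lambda'(\theta)=\Lambda(\theta,\pi(1))$. An admissible trajectory from $\Lambda'(\theta)$ yields a solution of $\Pi$ on $[0,1]$, so $\theta\in K$. If $\theta\in K$, we extend a solution with $\xi(1)=0$ by zero.
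\end{proof}

Lemma~\ref{lem:main} works on arbitrarily short intervals with a single polytope. It can therefore be placed inside another schedule, which runs infinitely many infinite computations one after the other.

\begin{theorem}[Non-computable solutions]\label{thm:noncomp}
There are an elementary plant and a rational $x^0$ such that the following holds for every $T\ge3$.
\begin{itemize}
\item[(a)] We have $x^0\in\X_T$, but no admissible trajectory from $x^0$ is computable.
\item[(b)] If $T$ is rational, then $V_T(x^0)$ is not computable for any rational positive-definite $S$. More precisely, $\{a\in\Q\mid a<V_T(x^0)\}$ is Turing equivalent to the halting problem.\End
\end{itemize}
\end{theorem}
\begin{proof}
Step 1. Put $\lambda_i=32^{-i}$ for $i\in\N_0$. Let $K$ consist of all $(\theta_1,\theta_2,\rho)\in[-1,1]^3$ such that
\[
(-1)^{\varphi_j(j)}\rho\ge1-8\lambda_j^{-2}(\theta_2-2\lambda_j\theta_1+\lambda_j^2)
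\]
for all $j$ with $\varphi_j(j)\in\{0,1\}$. These inequalities can be enumerated, so $K$ is an effective convex set. At $(\theta_1,\theta_2)=(\lambda_i,\lambda_i^2)$ the bracket equals $(\lambda_i-\lambda_j)^2$. For $j\ne i$ this is at least $\lambda_j^2/4$, and the inequality is void. Hence, for $|\rho|\le1$, we have $(\lambda_i,\lambda_i^2,\rho)\in K$ if and only if
\begin{equation}\label{diag}
\varphi_i(i)\in\{0,1\}\ \Longrightarrow\ \rho=(-1)^{\varphi_i(i)}.
\end{equation}

Step 2. Take $\Pi$ and $\pi$ from Lemma~\ref{lem:main}. Add states with $\dot\tau_1=-1$, $\dot\tau_2=-2\tau_1$, $\dot\tau_3=-3\tau_2$ and initial values $1$, so that $\tau_j=\tau^j$ for $\tau=1-t$. We define five polytopes for $(\xi,\tau_1,\tau_2,\tau_3)$. Each contains these equations and bounds all variables and derivatives by a constant $c'$. In addition, $\Pi_1$ requires
\begin{equation}\label{load}
\xi=(2\tau^2,\ 8\tau^3,\ \xi_3,\ \pi(\tau/2)),
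\end{equation}
which is linear in $(\xi,\tau_1,\tau_2,\tau_3)$ and leaves $\xi_3$ free, and $\Pi_2$ requires $(\xi,\dot\xi)\in\Pi$. We choose the integer $c'\ge3$ such that it bounds $\Pi$ and the derivative of~\eqref{load} for $\xi_3=\pm\tau/2$ and $\tau\in[0,1]$. Lemma~\ref{lem:window}, applied to the schedule of these polytopes with $\xi(0)=0$ and the clock at $\kappa^1$, gives the plant, a constant $c$, and $x^0$.

The interval $I_{5i+2}$ starts at $t_i=1-\lambda_i/4$ and has length $h_i=\lambda_i/8$. For an admissible trajectory put $\rho_i=c\,x_3(t_i)/h_i$. By~\eqref{load} and continuity,
\[
\xi(t_i)=\bigl(h_i(\lambda_i,\lambda_i^2,\rho_i),\ \pi(h_i)\bigr).
\]
Since $\xi$ solves $\Pi$ on $I_{5i+2}$, Lemma~\ref{lem:main} shows that $\rho_i$ satisfies~\eqref{diag}.

Conversely, choose $\rho_i\in\{-1,1\}$ that satisfy~\eqref{diag}. On $I_{5i+1}$ define $\xi$ by~\eqref{load} with $\xi_3=\rho_i\tau/2$. On $I_{5i}$ interpolate linearly from zero. The speed is at most $c'$, since $I_{5i}$ has length $\lambda_i/2$ and the target has norm at most $c'\lambda_i/2$. On $I_{5i+2}$ use a solution of $\Pi$ that ends at zero, and stay at zero on $I_{5i+3}\cup I_{5i+4}$. This solves the schedule, and all variables vanish at $t=1$. Extension by zero gives $x^0\in\X_T$.

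Step 3. Given an admissible trajectory, approximate $\rho_i$ with an error less than $1$. Put $g(i)=1$ if the result is positive and $g(i)=0$ otherwise. By~\eqref{diag},
\begin{equation}\label{dnc}
g(i)\ne\varphi_i(i)\quad\text{whenever $\varphi_i(i)$ is defined}.
\end{equation}
No computable function satisfies~\eqref{dnc}. This proves (a).

For (b), let $V=V_T(x^0)$ and $\mathcal L=\{a\in\Q\mid a<V\}$. Let $V_i^\pm\ge V$ be the optimal values under the additional constraint $\rho_i=\pm1$. By Lemma~\ref{lem:upper}(b), finite optimal values are attained and the optimal trajectory is unique. So at least one of $V_i^+$ and $V_i^-$ exceeds $V$. Using $\mathcal L$ as an oracle, we enumerate the rationals below $V_i^+$ and below $V_i^-$ in parallel until one outside $\mathcal L$ appears. Put $g(i)=1$ if it appears for $V_i^-$ and $g(i)=0$ otherwise. If $\varphi_i(i)=0$, then $V_i^+=V$ by~\eqref{diag}, so $g(i)=1$. Likewise, $\varphi_i(i)=1$ gives $g(i)=0$. Hence $\mathcal L$ computes a function with~\eqref{dnc}.

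Arslanov's completeness criterion states that a computably enumerable set that computes a function with~\eqref{dnc} is Turing equivalent to the halting problem~\cite[Sec.~4.1]{Nies}. It applies to $\mathcal L$ by Lemma~\ref{lem:upper}(b).
\end{proof}

\subsection{Descriptor systems: constrained predictive control}

\noindent A predictive controller based on OCP~\eqref{ocp} can be started exactly on $\X_T$. Thus $\X_\infty$ consists of the initial values for which a sufficiently long horizon secures initial feasibility. The next result shows that both bounds of Lemma~\ref{lem:upper}(a) are attained by one plant.

\begin{theorem}[Initial feasibility]\label{thm:mpc}
There are an elementary plant and a computable sequence of rational initial values $x^{(i)}$ such that, for all $T\ge3$,
\begin{equation}\label{horizon}
x^{(i)}\in\X_T\iff T\ge1+\tfrac{\ln2}{2}\,|W_i|.
\end{equation}
Consequently, $\X_T\cap\Q^n$ is $\Pi_1$-complete for every rational $T\ge3$, and $\X_\infty\cap\Q^n$ is $\Sigma_2$-complete.\End
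\end{theorem}
\begin{proof}
Step 1. Let $W_{j,k}$ be the finite part of $W_j$ enumerated within $k$ steps. Let $K$ consist of all $(\theta_1,\theta_2,\rho)\in[-1,1]^3$ with
\[
\rho\le2^{-|W_{j,k}|}+4^{j+1}(\theta_2-2^{1-j}\theta_1+4^{-j})
\]
for all $j,k\in\N_0$. At $(\theta_1,\theta_2)=(2^{-i},4^{-i})$ the last term vanishes for $j=i$ and is at least $1$ otherwise. With $2^{-\infty}\doteq0$ we obtain
\begin{equation}\label{slice}
(2^{-i},4^{-i},\rho)\in K\iff-1\le\rho\le2^{-|W_i|}.
\end{equation}
Take $\Pi$ and $\pi$ from Lemma~\ref{lem:main}, and let $c\in\N$ bound $\Pi$.

Step 2. We use the first half of $[0,1]$ to choose $\rho$ and the second half to test it. Consider scalars $v,z\in[0,1]$ with $\dot z=-v$, $b\doteq-\dot v\in[0,1]$, $v(0)=1/2$, and $z(0)=1/8$. From $v\ge1/2-t$ and $z(1/2)\ge0$ we get $b=1$ on $[0,1/2]$. Afterwards $v=z=b=0$. Add a scalar $\omega$ and let $\|(\xi,\omega,\dot\xi,\dot\omega)\|\le c$. By~\eqref{gate} with the selector $(b,1-b)$, one polytope enforces
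\begin{align*}
\dot\xi_j=0\ \ (j\ne3),\quad\dot\omega=-\dot\xi_3&\qquad\text{on }[0,1/2],\\
(\xi,\dot\xi)\in\Pi,\quad\dot\omega=0&\qquad\text{on }[1/2,1].
\end{align*}
We use the initial values $\omega(0)=0$ and $\xi(0)=(\frac12(2^{-i},4^{-i},1),\pi(\frac12))$. Every solution then has $\omega(1)=(1-\rho)/2$, where $\rho\doteq2\xi_3(1/2)$. By Lemma~\ref{lem:main}, $\rho$ satisfies~\eqref{slice}.

Apply Lemma~\ref{lem:window} to this polytope. In the plant constructed there, the state $\omega/c$ obeys $\dot\omega/c=u_\omega$, where $u_\omega$ is one component of $u_1$. We use $\omega$ itself as the state and replace this equation by
\[
\dot\omega=2\omega+u_\omega,
\]
and we append the output $2\omega$. The result is an elementary plant. Its constraints $|2\omega|\le1$ and $|\dot\omega-2\omega|\le1$ imply $|\dot\omega|\le2$, and we may assume $c\ge2$. Hence its admissible trajectories are exactly those of the previous plant that satisfy these two constraints. Let $x^{(i)}$ be the corresponding initial value.

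Step 3. Let $x^{(i)}\in\X_T$. Since $\dot\omega\ge2\omega-1$, the function $(1-2\omega)\exp(-2t)$ is non-increasing. From $\omega(T)=0$ and $1-2\omega(1)=\rho$ we obtain
\[
\exp(-2(T-1))\le\rho\le2^{-|W_i|},
\]
which is the right-hand side of~\eqref{horizon}.

Conversely, assume the right-hand side of~\eqref{horizon} and put $\rho=2^{-|W_i|}>0$. On $[0,1/2]$ move $\xi_3$ linearly to $\rho/2$. On $[1/2,1]$ use a solution of $\Pi$ that ends at zero, and keep $\xi=0$ afterwards. On $[0,1]$ both $2\omega$ and $\dot\omega$ lie in $[0,1]$. For $t\ge1$ let
\[
1-2\omega=\min\{1,\rho\exp(2(t-1))\}.
\]
Then $|2\omega|\le1$ and $|\dot\omega-2\omega|\le1$ throughout, and $\omega(T)=0$. By Lemma~\ref{lem:window}, $x^{(i)}\in\X_T$. This proves~\eqref{horizon}.

Given a Turing machine, one can compute an index $i$ with $W_i=\N_0$ if the machine halts and $W_i=\emptyset$ otherwise. So $\X_T\cap\Q^n$ is $\Pi_1$-hard. Further, $x^{(i)}\in\X_\infty$ if and only if $W_i$ is finite, so $\X_\infty\cap\Q^n$ is $\Sigma_2$-hard. Lemma~\ref{lem:upper}(a) completes the proof.
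\end{proof}

\begin{remark}[No bound on the horizon]
For this plant, no algorithm, even with an oracle for the halting problem, can return for every rational $x^0$ an integer horizon that is feasible whenever some horizon is. Otherwise one further oracle query would decide $\X_\infty\cap\Q^n$. The threshold $3$ is immaterial, since replacing $A,C$ by $\lambda A,\lambda C$ and $x^0$ by $x^0/\lambda$ divides all times by $\lambda$.\End
\end{remark}

\begin{remark}[Discrete time and data-driven schemes]
With box constraints and rational data, the discrete-time OCP of~\cite{SFW} is a convex quadratic program. Its feasibility is decidable, its optimal value and optimal input are rational, and the existence of a feasible horizon is semi-decidable. Hence Theorems~\ref{thm:sets}--\ref{thm:mpc} have no discrete-time counterpart. They do apply to every exact reformulation of the continuous-time OCP, in particular to data-driven ones. As the plants are fixed, they hold even for algorithms that know the model.\End
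\end{remark}

\subsection{Example}

\noindent The clock alone already separates OCP~\eqref{ocp} from its usual parametrizations. Apply Lemma~\ref{lem:window} with $c=3$ to the polytope~\eqref{clock}, and let $x^0=\Lambda(\kappa^1)$. By Lemma~\ref{lem:clock}, $x^0\in\X_3$. For every $T\ge3$ and every admissible input, five input components equal $-\mathbf e_0/3$ on $[0,\frac12]$, $-\mathbf e_1/3$ on $[\frac12,\frac34]$, $-\mathbf e_2/3$ on $[\frac34,\frac78]$, and so on cyclically. Hence the OCP becomes infeasible if the input is restricted to polynomials, splines, or step functions with finitely many pieces, regardless of the degree, the grid, and the horizon. In contrast, all relaxed grid problems~\eqref{grid} are feasible.

\section{Conclusions}\label{sec:conclusions}

\noindent This paper has examined linear-quadratic control of continuous-time descriptor systems under unit box constraints. We have shown that these constraints can enforce an infinite computation in finite time. For suitable fixed systems, feasibility on a given horizon is therefore $\Pi_1$-complete, the existence of a feasible horizon is $\Sigma_2$-complete, and a feasible problem can have neither a computable admissible trajectory nor a computable optimal value. Convexity, R-controllability, and R-observability thus do not suffice for algorithmic solvability. For elementary plants, a rational initial value in the interior of the feasible set does. Our systems have many inputs, and we have not optimized their dimension. The single-input case and the smallest dimension in which these effects occur remain open.

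\end{document}
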